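\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Mabs}{M_{\mathrm{abs}}}
\newcommand{\Mem}{M_{\mathrm{em}}}

\begin{document}

\title{Non-Gaussian Cost of One-Way Quantum Repeaters\\ from the Spectrum of Fractional Extendibility}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A repeater that overcomes photon loss has to spend some non-Gaussian resource. We ask how much. For one-way repeater chains over pure-loss fibre, we make Gaussian operations and forward classical communication free. We count the optical modes emitted or absorbed by non-Gaussian devices of otherwise unlimited power, including those of the sender and the receiver. We prove that the optimal count scales as the number of qubits times the loss in decibels. For many qubits and vanishing error, every chain, however adaptive, needs at least $0.064$ modes per qubit per decibel, and $1.010$ suffice on long chains. If the Gaussian circuit is fixed in advance, apart from feedforward displacements, the lower bound rises to $0.25$. If that circuit is also passive, it rises to $1.006$, so that decoding and re-encoding every $1.2$ dB is optimal in this class to within $0.3\%$. The proofs replace the single parameter of fractional extendibility by a spectrum, which obeys a sum rule along the fibre.
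\end{abstract}

\maketitle

Quantum information travels over long distances as light, and light is lost at a steady rate on the way. A fibre of transmissivity $\gamma$ acts as the pure-loss channel $\mathcal A_\gamma$, whose quantum capacity is~\cite{HW2001,WPG2007}
\begin{equation}\label{eq:Q}
\mathcal Q(\mathcal A_\gamma)=\max\Big\{0,\log_2\frac{\gamma}{1-\gamma}\Big\}
\end{equation}
qubits per mode. It vanishes after $3$ dB. One-way repeaters pass this limit by correcting errors at stations along the fibre, with classical messages flowing only forward~\cite{Mur2014,Azuma2023}. A bosonic quantum memory faces the same problem with time in place of distance.

The operations that come cheaply in optics are the Gaussian ones, and they are not enough. They cannot distil Gaussian entanglement~\cite{distil}, correct Gaussian noise on Gaussian states~\cite{Niset2009}, or serve as regenerators~\cite{Namiki2014}. Ahmed and Smith recently showed that Gaussian stations leave the quantum capacity of a lossy line unimproved even when they measure and communicate~\cite{AS2026}. Their tool was \emph{fractional extendibility}, a refinement of Gaussian $k$-extendibility~\cite{LKAW2019}. It has since been defined in finite dimensions~\cite{AS2026b} and used to bound the number of parties that can steer one node~\cite{Chak2026}.

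A repeater must therefore consume something non-Gaussian: Gottesman--Kitaev--Preskill (GKP) states~\cite{GKP2001}, single photons, detector clicks, or interactions with matter. This consumption has been optimised for many particular architectures~\cite{Mur2014,arch}, which gives upper bounds. The no-go theorems say only that it is not zero. Monotones of non-Gaussianity~\cite{monotones} constrain the preparation of states but do not involve distance, and the lower bound of Ref.~\cite{MPS2026} concerns the number of channel uses. To our knowledge, it has not been excluded that a few non-Gaussian modes of very high quality, helped by unlimited squeezing, could protect many qubits over a long distance. The quantitative question is thus open: \emph{How many non-Gaussian modes does it take to carry one qubit through one decibel of loss?}

Here we answer this question up to a constant factor for all one-way chains. For chains whose Gaussian part is a fixed passive interferometer we answer it to within $0.3\%$, and the answer is almost exactly one. The lower bounds hold for every code and every spacing of the stations, with no limit on energy. They show that non-Gaussianity cannot be stockpiled at the sender or reused indefinitely. It has to be supplied afresh along the line, much as a noisy computer needs fresh ancillas~\cite{ABIN1996}.

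\textit{Preliminaries ---} The quadratures $\mathbf R$ of a bosonic system obey $[R_j,R_k]=i\Omega_{jk}$. We normalise the quantum covariance matrix (QCM) $V$ so that the vacuum has $V=\Id$, and write $W:=V+i\Omega\ge0$. For centred quadratures, $W_{jk}=2\langle R_jR_k\rangle$. A map $V\mapsto XVX^T+Y$ is a Gaussian channel when $Y+i(\Omega-X\Omega X^T)\ge0$. For $\mathcal A_\gamma$, $X=\sqrt\gamma\,\Id$ and $Y=(1-\gamma)\Id$. The QCM left by a Gaussian measurement on a Gaussian state is a Schur complement, independent of the outcome~\cite{Serafini}. Every invertible real antisymmetric matrix can be written as $X\Omega X^T$ with $X$ real.

Entropies are in nats, and $\ln_+x:=\ln\max\{x,1\}$. Williamson's theorem and the integral of $\ln(\nu^2-t^2)$ give the entropy of an $n$-mode Gaussian state as
\begin{equation}\label{eq:entropy}
S(V)=\frac12\int_0^1\ln\det(V+it\Omega)\,dt+n(1-\ln2).
\end{equation}

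We use the following matrix facts~\cite{matrices}. For $H\ge0$ on $AB$, the Schur complement $H/H_A$ is the largest $\Gamma$ with $0\oplus\Gamma\le H$. If $H>0$, its inverse is the $B$ block of $H^{-1}$. Let $n_\mp(H)$ be the number of negative or positive eigenvalues of a Hermitian $H$. Then $n_-$ is subadditive and does not increase under $H\mapsto XHX^\dagger$. Also $n_-(H)=n_-(H/H_A)$ whenever $H_A\ge0$ and the range of $H_A$ contains that of the off-diagonal block. Finally, $\ln\det(\Id+H)$ is increasing and subadditive on $H\ge0$.

A Gaussian state on $A|B$ is $1/\gamma$-extendable in the sense of Ref.~\cite{AS2026} if, for some QCM $\Delta$ on $B$,
\begin{equation}\label{eq:frac}
W\ge(1-\gamma)\,\big[0\oplus(\Delta+i\Omega_B)\big].
\end{equation}
For $\gamma=1/2$ this is equivalent to the existence of a symmetric extension to two copies of $B$~\cite{LKAW2019}.

\textit{Main results ---} We measure position by optical depth, so that a length $s$ of fibre applies $\mathcal A_{e^{-s}}$ to each mode in it. The line has length $L$, or $D=10L/\ln10$ decibels. Finitely many stations stand along it, the first at $0$ and the last at $L$. Each has a quantum register of any size, which never leaves the station. The stations share no prior entanglement. Each performs finitely many steps of two kinds.
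\begin{itemize}
\item \emph{Gaussian steps} act on optical modes and are free. They prepare a Gaussian ancilla, apply a Gaussian unitary, make a homodyne measurement, or discard a mode.
\item \emph{Devices} are arbitrary instruments, with countably many outcomes, acting on the register and some modes. Each mode that a device absorbs or emits is \emph{counted}.
\end{itemize}
The station then sends any number of modes into the fibre and passes on the classical record. Every choice may depend on the whole record so far. Thus a GKP state, a single photon and a photon counter each cost one, and a one-mode Kerr gate costs two.

The first register holds $K\ge1$ qubits, maximally entangled with a reference $R$. The chain has \emph{error} $\varepsilon$ if it delivers them to the last register with entanglement fidelity $1-\varepsilon$. Encoding and decoding are done by devices, so their modes are counted too.

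\begin{theorem}[Cost of any one-way chain]\label{thm:general}
The expected number $M$ of counted modes obeys
\begin{equation}\label{eq:general}
M\ge\frac{4\ln2}{\pi^2}\,(1-2\varepsilon)\,KL .
\end{equation}
This remains true if photon counters that register no photon are left uncounted.
\end{theorem}

Call the Gaussian circuit \emph{fixed} if the Gaussian steps, and the modes entering and leaving each device, are chosen in advance. Displacements and the devices themselves may still depend on the record in any way. This includes GKP repeaters with analog decoding, but excludes active switching outside the devices. A fixed circuit is \emph{passive} if it uses only vacuum ancillas, beam splitters, phase shifters, displacements and discarding. Write $M=\Mabs+\Mem$ for the numbers of absorbed and emitted modes, and put $K_\varepsilon:=(1-4\varepsilon)K-2$. Let $\ell_0=0.27846\ldots$ solve $1+\ell+\ln\ell=0$.

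\begin{theorem}[Cost with a fixed Gaussian circuit]\label{thm:fixed}
Suppose the Gaussian circuit is fixed and no fibre segment carries more than $N$ modes. Put $d=2M$, or $d=\min\{\Mabs,\Mem\}$ if the circuit is passive. Then for every $0<\ell\le\ell_0$,
\begin{equation}\label{eq:fixed}
K_\varepsilon L\ln2\le\Big(\ell+\frac{\ell^2}{2}\Big)d-(1+\ell+\ln\ell)\,NL .
\end{equation}
\end{theorem}

\begin{corollary}[Modes per qubit per decibel]\label{cor:numbers}
Along any sequence of chains with $K\to\infty$ and $\varepsilon\to0$,
\begin{equation*}
\liminf\frac{M}{KD}\ge
\begin{cases}
0.064&\text{in general},\\
0.25&\text{for fixed circuits},\\
1.006&\text{for fixed passive circuits}.
\end{cases}
\end{equation*}
Fixed passive circuits achieve $\lim M/(KD)<1.010$ when $D$ is a multiple of $1.2$ dB or is sufficiently large.
\end{corollary}

\begin{proof}
The lower bounds are Eq.~\eqref{eq:general} and Eq.~\eqref{eq:fixed} at $\ell=\ell_0$, where $N$ drops out and $\ell_0+\ell_0^2/2=0.31723\ldots$. For the upper bound, cut the line into $r$ segments of length $\ell=L/r$. Send $N$ modes over each with a capacity-achieving code, and decode and re-encode at every station. As $N\to\infty$ the error vanishes, $K/N\to\mathcal Q(\mathcal A_{e^{-\ell}})$, and $M=2Nr$. At a spacing of $1.2$ dB, $\mathcal Q=1.6517\ldots$ and $M/(KD)\to1.0090\ldots$.
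\end{proof}

Theorem~\ref{thm:fixed} also gives the trade-off with bandwidth. For a passive circuit, choose $\ell=2NL/M$ and suppose $\ell\le\ell_0$. Then Eq.~\eqref{eq:fixed} and $\ln(\sinh x/x)\le x^2/6$ give
\begin{equation}\label{eq:tradeoff}
\frac{K_\varepsilon}{N}\le\log_2\frac{e^{-\ell/2}}{\ell}\le\mathcal Q(\mathcal A_{e^{-\ell}})+\frac{\ell^2}{24\ln2}.
\end{equation}
When $L/\ell$ is an integer, equally spaced decoding stations achieve $\mathcal Q(\mathcal A_{e^{-\ell}})$ with the same $N$ and $M$. They are then optimal to within $0.005$ qubits per mode.

We now develop the tools. A single parameter $\gamma$ cannot describe a chain with devices, since one freshly emitted mode already forces $\gamma=1$. We therefore count how many modes violate extendibility. As $\Delta+i\Omega\ge2i\Omega$, Eq.~\eqref{eq:frac} implies $H_\gamma\ge0$ for the matrix defined next. For $\gamma=1/k$, this necessary condition appears in Ref.~\cite{LKAW2019}.

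\begin{definition}[Extendibility defect]
For a Gaussian state on $A|B$ and $\gamma\in[0,1]$, the defect is $\delta_\gamma:=n_-(H_\gamma)$, where
\begin{equation*}
H_\gamma:=W-2(1-\gamma)\,[0\oplus i\Omega_B].
\end{equation*}
\end{definition}

\begin{lemma}[Evolution of the defect]\label{lem:defect}
We always have $\delta_1=0$. Moreover:
(i) after $\mathcal A_\lambda$ acts on every mode of $B$, the new $\delta_{\lambda\gamma}$ is at most the old $\delta_\gamma$;
(ii) a Gaussian step on $B$, or the projection of a mode of $B$ onto the vacuum, does not increase $\delta_\gamma$;
(iii) moving one mode from $B$ to $A$ increases $\delta_\gamma$ by at most one.
\end{lemma}

\begin{proof}
We have $H_\gamma=V+i\Omega_A\oplus(2\gamma-1)i\Omega_B$ and $H_1=W\ge0$.

(i) With $X=\Id\oplus\sqrt\lambda\,\Id$, the new $H_{\lambda\gamma}$ equals $XH_\gamma X+0\oplus(1-\lambda)(\Id-i\Omega_B)$. The second term is positive semidefinite.

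(ii) An ancilla adds a block $V_0+(2\gamma-1)i\Omega\ge0$. A unitary is a congruence, and discarding passes to a principal submatrix. A homodyne measurement of $x$ deletes the row and column of $p$ and takes the Schur complement of the positive entry $V_{xx}$. Projecting a mode $C$ onto the vacuum adds $\Id-(2\gamma-1)i\Omega_C\ge0$ to its block and takes the Schur complement of the resulting block $V_C+\Id>0$. None of these increases $n_-$.

(iii) The move adds $2(1-\gamma)i\Omega$ on one mode, and this matrix has at most one negative eigenvalue.
\end{proof}

The defects limit the entanglement that can be obtained by any operation on $A$, even with postselection. The next proof adapts the transposition bound of Holevo and Werner~\cite{HW2001}.

\begin{lemma}[Defects bound the negativity]\label{lem:neg}
Let $1>\gamma_1\ge\dots\ge\gamma_m\ge0$. Suppose a Gaussian state $\omega_{AB}$ has $\delta_{\gamma_j}\le j-1$ for all $j\le m$, and $\delta_0\le m$. If $\Lambda$ is a completely positive (CP) map on $A$ and $\rho\propto(\Lambda\otimes\mathrm{id})(\omega)$ is a state, then
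\begin{equation*}
\|\rho^{T_B}\|_1\le\prod_{j=1}^m\frac{1+\gamma_j}{1-\gamma_j}.
\end{equation*}
\end{lemma}

\begin{proof}
Write $\Gamma:=W/W_A=Y+i\Sigma$ with $Y,\Sigma$ real. Then $\delta_\gamma=n_-[\Gamma-2(1-\gamma)i\Omega]$. By hypothesis $\Gamma\ge\mu\,i\Omega$ for some $\mu>0$. This forces $Y>0$, because a real null vector of $Y$ would be annihilated by $\Gamma$, then by $\Gamma-\mu\,i\Omega$, and hence by $\Omega$. Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $Y^{-1/2}\,i(2\Omega-\Sigma)\,Y^{-1/2}$. We first show that
\begin{equation}\label{eq:HW}
\|\rho^{T_B}\|_1\le\prod_j\max\{1,s_j\}.
\end{equation}
This step uses only $0\le0\oplus\Gamma\le W$ and $Y>0$. Replacing $\Gamma$ by $t\Gamma$ and letting $t\uparrow1$, we may therefore assume that $\Omega-\Sigma$ and $2\Omega-\Sigma$ are invertible.

Write $\Omega-\Sigma=X\Omega X^T$. The inequality $W\ge0\oplus\Gamma$ says that subtracting $Y$ and undoing $X$ on $B$ leaves a valid QCM. So $\omega$ is the image of a Gaussian state under the channel $(X,Y)$ on $B$, and $\rho$ is the image of some state under the same channel.

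This channel followed by transposition can be realised as follows. Adjoin a system whose quadratures $\mathbf n$ have commutator matrix $\Sigma-2\Omega$. Prepare it in the unit-trace Gaussian operator $\tau$ with covariance $Y$. Keep the quadratures $X\mathbf R+\mathbf n$ with the sign of every momentum reversed; these obey the canonical relations. The last step is a channel, so $\|\rho^{T_B}\|_1\le\|\tau\|_1$. In Williamson form, $\tau$ is a product of operators $(1-q)\sum_kq^k|k\rangle\langle k|$ with $q=(1-s_j)/(1+s_j)$, one for each $s_j>0$. Each has trace norm $\max\{1,s_j\}$, which proves Eq.~\eqref{eq:HW}.

Now put $\nu=(1-\gamma)/(1+\gamma)$. Since $Y+i\nu\Sigma\ge\frac{1+\nu}2\Gamma$,
\begin{equation*}
Y-i\nu(2\Omega-\Sigma)\ge\tfrac{1+\nu}{2}\,\big[\Gamma-2(1-\gamma)i\Omega\big].
\end{equation*}
Hence at most $\delta_\gamma$ of the $s_j$ exceed $1/\nu$. It follows that $s_j\le(1+\gamma_j)/(1-\gamma_j)$ for $j\le m$, and $s_j\le1$ for $j>m$.
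\end{proof}

The negativity overestimates the capacity of a lossy line. For Theorem~\ref{thm:fixed} we need a bound that is tight, and we obtain it from the full spectrum of Eq.~\eqref{eq:frac}. The strategy is to degrade the receiver until the state is extendible and to bound the cost of doing so, as in Ref.~\cite{NH2010}.

\begin{lemma}[Spectrum of fractional extendibility]\label{lem:spec}
Let $\omega_{AB}$ be Gaussian with $W>0$. Let $G\ge0$ be any matrix on $AB$ with imaginary part $0\oplus\Omega_B$, and let $\mu_j$ be the eigenvalues of $W^{-1}G$. Suppose $K$ qubits are sent from $A$ to $B$ with error $\varepsilon$ using only $\omega$, local operations and forward classical communication. Then
\begin{equation}\label{eq:spec}
K_\varepsilon\ln2\le\sum_j\ln_+(\mu_j-1).
\end{equation}
\end{lemma}

With $\mu_j=1/(1-\gamma_j)$, this reads $K_\varepsilon\le\sum_j\mathcal Q(\mathcal A_{\gamma_j})$. For $G=0\oplus(\Delta+i\Omega_B)$, Eq.~\eqref{eq:frac} is the statement that every $\gamma_j\le\gamma$.

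\begin{proof}
Put $\Gamma=W/W_A$ and $G_*=G/G_A$. The blocks $G_A$ and $G_{AB}$ are real, so $G_*\ge0$ has imaginary part $\Omega_B$. As $0\oplus G_*\le G$, the ordered eigenvalues of $\Gamma^{-1}G_*$ are at most those of $W^{-1}G$. It suffices to prove Eq.~\eqref{eq:spec} for the former, which we now call $\mu_j$.

Diagonalise $\Gamma=\sum_ju_ju_j^\dagger$ and $G_*=\sum_j\mu_ju_ju_j^\dagger$ together, and define
\begin{equation*}
\Theta=Y+i\Sigma:=\sum_j\max\{\mu_j-2,0\}\,u_ju_j^\dagger .
\end{equation*}
Then $G_*+\Theta\le2(\Gamma+\Theta)$. This also holds for $t\Theta$ with $t>1$. Letting $t\downarrow1$ at the end, we may assume that $\Omega+\Sigma$ is invertible. Choose $X$ with $X(\Omega+\Sigma)X^T=\Omega$. The map $V\mapsto X(V+Y)X^T$ is a channel $B\to B'$, because $X\Theta X^T\ge0$. It replaces $W$ by $(\Id\oplus X)(W+0\oplus\Theta)(\Id\oplus X)^T$, which is at least
\begin{equation*}
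0\oplus\tfrac12X(G_*+\Theta)X^T .
\end{equation*}
The matrix $X(G_*+\Theta)X^T$ is positive semidefinite with imaginary part $\Omega$. So $\omega_{AB'}$ satisfies Eq.~\eqref{eq:frac} with $\gamma=1/2$ and has a symmetric extension.

Let $m$ be the classical message, and let $B\to B'F$ be an isometric dilation of our channel. The quantum Fano inequality bounds the joint entropy of $R$ and the decoded qubits by $(1+2\varepsilon K)\ln2$. The triangle inequality and data processing then give $I(R{:}Bm)\ge(K+K_\varepsilon)\ln2$. The state on $R|B'm$ inherits a symmetric extension, so $I(R{:}B'm)\le K\ln2$ by weak monotonicity. Therefore~\cite{entropy}
\begin{align*}
K_\varepsilon\ln2&\le I(R{:}F|B'm)\le I(Rm{:}F|B')\\
&\le I(A{:}F|B')_\omega=I(A{:}B)_\omega-I(A{:}B')_\omega .
\end{align*}

It remains to evaluate this difference. For any matrix $H$ write $H_t=pH+(1-p)\bar H$ with $p=(1+t)/2$, and let $Z_t=W_t/(W_t)_A$. By Eq.~\eqref{eq:entropy},
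\begin{equation*}
I(A{:}B)=\frac12\int_0^1\big[\ln\det(W_t)_B-\ln\det Z_t\big]dt .
\end{equation*}
The channel adds $\Theta_t$ to both matrices, and the factors of $X$ cancel. The first determinant can only grow, so
\begin{equation*}
I(A{:}B)-I(A{:}B')\le\frac12\int_0^1\ln\det(\Id+Z_t^{-1}\Theta_t)\,dt .
\end{equation*}
We have $Z_t\ge p\Gamma+(1-p)\bar\Gamma$. Split $\Theta_t$ into its two terms by subadditivity. Use $Z_t\ge p\Gamma$ for one and $Z_t\ge(1-p)\bar\Gamma$ for the other. The integrand is then at most $2\ln\det(\Id+\Gamma^{-1}\Theta)=2\sum_j\ln_+(\mu_j-1)$.
\end{proof}

The last lemma will let us add up Eq.~\eqref{eq:spec} over all the places where the fibre can be cut. A prime denotes $d/dz$.

\begin{lemma}[Sum rule]\label{lem:sum}
Let $U(z)$, $0<z<L$, be a nondecreasing, piecewise smooth family of Hermitian matrices of size at most $d$, with jumps allowed. Suppose $0\le U\le\Id$ and $\rank U'\le N$. For $0<\ell\le\ell_0$ put $c=-(1+\ell+\ln\ell)\ge0$. Then
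\begin{equation*}
\int_0^L\Tr\ln_+(U'-U)\,dz\le\Big(\ell+\frac{\ell^2}2\Big)d+cNL .
\end{equation*}
\end{lemma}

\begin{proof}
The function $\varphi(a)=a(\ln a-1-c)$ is operator convex and maps $[e^{1+c},1/\ell]$ increasingly onto $[0,1]$. Let $a(u)$ be its inverse. Fix $z$. Let $E$ be an isometry onto the span of the eigenvectors of $U'-U$ with eigenvalue above one, and let $k$ be its rank. Since $U\ge0$, we have $k\le N$. Put $C=E^\dagger a(U)E$. Concavity of $\ln\det$ gives
\begin{equation*}
\Tr\ln_+(U'-U)\le\Tr[C^{-1}E^\dagger(U'-U)E]+\ln\det C-k .
\end{equation*}
The matrix $a(U)^{1/2}EC^{-1}E^\dagger a(U)^{1/2}$ is a projection, so $EC^{-1}E^\dagger\le a(U)^{-1}$. The operator Jensen inequality~\cite{matrices} gives $E^\dagger UE\ge\varphi(C)$, so $\Tr[C^{-1}E^\dagger UE]\ge\ln\det C-k-ck$. Together,
\begin{equation*}
\Tr\ln_+(U'-U)\le\Tr[a(U)^{-1}U']+cN .
\end{equation*}
The trace on the right is the derivative of $\Tr h(U)$, where $h(u)=\int_0^udv/a(v)$. At a jump, $\Tr h(U)$ can only increase. The integral of that trace is therefore at most $d\,h(1)$, and
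\begin{equation*}
h(1)=\int_{e^{1+c}}^{1/\ell}\frac{\ln a-c}{a}\,da=\frac{(1+\ell)^2-1}{2}.\qedhere
\end{equation*}
\end{proof}

\textit{Proof of Theorem~\ref{thm:general} --} Follow the protocol up to a point $z$ and condition on the whole record. Let $B$ denote the optical modes present, and $Z$ the reference together with the current register. For $y\in[-\infty,z]$, let $m(y)$ be the number of modes counted so far at positions in $(y,z]$. We claim that, for almost every record, the state of $ZB$ is a trace-norm limit of states proportional to $(\Lambda\otimes\mathrm{id})(\omega_{AB})$. Here $\Lambda:A\to Z$ is CP, and $\omega$ is a Gaussian state with
\begin{equation}\label{eq:ledger}
\delta_{e^{y-z}}\le m(y)\qquad\text{for all }y\in[-\infty,z].
\end{equation}

This holds at the start, when $B$ is empty. Loss and Gaussian steps act on $B$ and commute with $\Lambda$. They preserve Eq.~\eqref{eq:ledger} by Lemma~\ref{lem:defect}, each new value of $y$ starting from $\delta_1=0$. So does a photon counter with outcome zero, which is a projection onto the vacuum. These steps also respect limits. For homodyning, convergence of the states implies $L^1$ convergence of the unnormalised conditional states, so a subsequence converges for almost every outcome. All the other steps are bounded maps. Discarding or adjoining a register only changes $\Lambda$.

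For a device, move the absorbed modes from $B$ to $A$ and compose $\Lambda$ with the CP map of the observed outcome. The output of $\Lambda$ now includes the modes to be emitted. For each such mode $C$, adjoin a two-mode squeezed vacuum (TMSV) $\propto\sum_kt^k|kk\rangle_{A'B'}$ to $B$, and move $A'$ to $A$. Applying $\sum_{k<n}t^{-k}\langle kk|_{CA'}$ transfers the first $n$ Fock levels of $C$ to $B'$. We include this map in $\Lambda$ and let $n\to\infty$. Each counted mode has required one move, so Lemma~\ref{lem:defect}(iii) proves the claim.

Now let $z$ lie between stations, so that $Z=R$, and let $\rho$ be the conditional state. Let $z_1\ge z_2\ge\dots\ge z_m$ be the positions of the modes counted so far. Then $m(z_j)\le j-1$ and $m(-\infty)=m$, so Lemma~\ref{lem:neg} applies with $\gamma_j=e^{z_j-z}$. As $R$ is finite dimensional, $\|\rho^{T_B}\|_1=\|\rho^{T_R}\|_1$ is continuous in $\rho$. Hence
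\begin{equation*}
\ln\|\rho^{T_B}\|_1\le\sum_j\ln\coth\frac{z-z_j}2 .
\end{equation*}

Given the record, the rest of the chain is a channel acting on $B$. Its final fidelity $f$ is at most $2^{-K}\|\rho^{T_B}\|_1$~\cite{VW2002}. Since $\|\rho^{T_B}\|_1\ge1$, concavity of the logarithm gives
\begin{equation*}
\ln\|\rho^{T_B}\|_1\ge\ln_+(2^Kf)\ge\frac{f-2^{-K}}{1-2^{-K}}\,K\ln2 .
\end{equation*}
Averaging over the record, we find that at every such $z$,
\begin{equation}\label{eq:local}
(1-2\varepsilon)K\ln2\le\mathbb E\sum_{z_j<z}\ln\coth\frac{z-z_j}{2}.
\end{equation}
Integrating over $z$ and using $\int_0^\infty\ln\coth(s/2)\,ds=\pi^2/4$ gives Eq.~\eqref{eq:general}. \qed

Equation~\eqref{eq:local} shows that the value of a non-Gaussian mode decays exponentially with the distance from its device. Suppose the first station uses $n\ge K$ counted modes. Integrating only over $z>\ln(n/K)$ shows that the intermediate stations alone must use, on average, at least
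\begin{equation*}
\frac{4\ln2}{\pi^2}(1-2\varepsilon)K\Big(L-\ln\frac nK\Big)-K ,
\end{equation*}
provided $L>\ln(n/K)$. A stockpile at the sender thus buys only a logarithmic distance.

\textit{Proof of Theorem~\ref{thm:fixed} --} We first reduce the chain to one Gaussian state, by the standard teleportation argument~\cite{BDSW1996,Niset2009}. Replace each emitted mode by one half of a TMSV. The device teleports its output into that half by a Bell measurement on the other half and a displacement. As the squeezing grows, teleportation converges strongly to the identity~\cite{tele}, so the error tends to $\varepsilon$.

Because the circuit is fixed, a displacement only shifts later absorbed modes and later homodyne outcomes by known amounts. We may therefore run the whole Gaussian circuit first, without displacements, and let the devices act afterwards in their original order. They act on a Gaussian state $\omega$ of exactly $M$ modes: the absorbed modes and the retained TMSV halves. Its QCM does not depend on the homodyne outcomes $\mathbf h$. Its mean can be removed locally once $\mathbf h$ is made public, after which $\mathbf h$ is shared randomness. Adding arbitrarily weak classical noise to these $M$ modes ensures $W>0$. The bounds below do not depend on this noise or on the squeezing.

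Cut the line at a point $z$ between stations. Let $A$ and $B$ be the modes of $\omega$ located before and after $z$. Messages cross the cut only from $A$ to $B$, so Lemma~\ref{lem:spec} applies. We now construct a suitable $G$.

The quadratures $\mathbf h$ commute with each other and with the quadratures $\mathbf R$ of the $M$ modes. Subtract from $\mathbf R$ its linear regression on $\mathbf h$, and call the result $\tilde{\mathbf R}$. Then $W_{jk}=2\langle\tilde R_j\tilde R_k\rangle$. In the Heisenberg picture, $\tilde{\mathbf R}$ is a sum of independent contributions from the ancillas, the TMSVs and the vacuum entering the fibre. Sorting them by where they enter gives
\begin{equation*}
W=W_{<z}+W_{>z},
\end{equation*}
with both terms positive semidefinite and $W_{<z}$ nondecreasing in $z$. We assign the weak classical noise to $W_{<z}$.

The part of $\tilde{\mathbf R}$ built from modes and homodyne detectors beyond $z$ has commutator matrix $0\oplus\Omega_B$. It equals $\Xi_z\mathbf r_z$ plus the contributions entering after $z$, where $\mathbf r_z$ lists the quadratures in the fibre at $z$ and $\Xi_z$ is real. Put $J_z:=\Xi_z(\Id+i\Omega)\Xi_z^T$. Then
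\begin{equation*}
G:=J_z+W_{>z}\ge0
\end{equation*}
has imaginary part $0\oplus\Omega_B$, and $\rank J_z\le N$.

Vacuum enters the fibre at unit rate and reaches $\tilde{\mathbf R}$ through the same matrix $\Xi_z$ as the signal does. Hence $W_{<z}'=J_z$, and so
\begin{equation*}
G-W=W_{<z}'-W_{<z}.
\end{equation*}
With $U(z):=W^{-1/2}W_{<z}W^{-1/2}$, Lemma~\ref{lem:spec} now reads
\begin{equation}\label{eq:cut}
K_\varepsilon\ln2\le\Tr\ln_+(U'-U).
\end{equation}
In words, information can cross the point $z$ only if the fibre there supplies a share of the total noise on the counted modes. These shares add up to at most the identity. The matrix $U$ has size $2M$, so integrating Eq.~\eqref{eq:cut} with Lemma~\ref{lem:sum} gives Eq.~\eqref{eq:fixed} with $d=2M$. Appendix~\ref{app:passive} shows that for a passive circuit, $U$ can be replaced by a matrix of size at most $\Mabs$, or by one of size at most $\Mem$. This completes the proof. \qed

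\textit{Concluding remarks ---} We have shown that a one-way repeater pays for loss with non-Gaussian modes at a rate that no code, squeezing or feedforward can bring below a universal constant. Over $1000$ km of fibre at $0.2$ dB/km, each qubit costs at least $12$ such modes in the limit of Corollary~\ref{cor:numbers}. With fixed passive optics the optimal cost lies between $201$ and $202$, and the latter is reached with stations $6$ km apart. The same bounds hold for a bosonic memory whose devices cannot themselves store quantum information, with $L$ the storage time in photon lifetimes.

Our lower bounds apply to real devices, while the upper bound uses ideal devices and long blocks. We have not determined the optimal constant beyond the passive case. The bounds differ by a factor of about $4$ for fixed circuits and about $16$ for adaptive ones, and we know of no protocol in either class that improves on equally spaced decoding. It also remains open whether a similar law holds for repeaters with two-way classical communication.

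\appendix
\section{Proof of Theorem~\ref{thm:fixed} for passive circuits}\label{app:passive}

Let $\mathbf a$ and $\mathbf b$ list the annihilation operators of the emitted and absorbed modes. In a passive circuit there is no homodyning, and $\mathbf b=T\mathbf a+(\text{vacuum terms})$ for a contraction $T$. Let $P_<$ and $P_>$ project onto the modes emitted before and after $z$, and let $\Pi_<$ and $\Pi_>$ do the same for the absorbed modes. We compare spectra by counting eigenvalues, using
\begin{equation}\label{eq:layer}
\Tr\ln_+H=\int_1^\infty n_+(H-\alpha\Id)\,\frac{d\alpha}{\alpha}.
\end{equation}

\emph{The bound with $d=\Mabs$.} For $\zeta\in\mathbb C^{2M}$ and $O=\zeta^T\mathbf R$, we have $\zeta^\dagger W\zeta=2\langle O^\dagger O\rangle$. A vacuum input, whether an ancilla or a mode entering the fibre, contributes twice the squared modulus of the coefficient of its creation operator in $O$. By passivity, this coefficient depends only on the vector $x\in\mathbb C^{\Mabs}$ of coefficients of $\mathbf b^\dagger$ in $O$. Let $x^\dagger Y_{<z}x$ be the sum of these squared moduli over the vacuum inputs before $z$. The sum over all of them is $x^\dagger Yx$, with $Y=\Id-TT^\dagger$. The remaining contributions are nonnegative and do not depend on $z$ between stations, so
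\begin{gather*}
\zeta^\dagger W'_{<z}\zeta=2x^\dagger Y'_{<z}x,\qquad
\zeta^\dagger W_{<z}\zeta\ge2x^\dagger Y_{<z}x,\\
\zeta^\dagger W\zeta\ge2x^\dagger Yx .
\end{gather*}
Hence, for $\alpha>0$,
\begin{equation*}
n_+(U'-U-\alpha\Id)\le n_z(\alpha):=n_+(Y'_{<z}-Y_{<z}-\alpha Y).
\end{equation*}
Both $Y_{<z}$ and $Y'_{<z}$ vanish on $\ker Y$. On the support of $Y$ define $U_1=Y^{-1/2}Y_{<z}Y^{-1/2}$. Then $n_z(\alpha)=n_+(U_1'-U_1-\alpha\Id)$. By Eq.~\eqref{eq:layer}, we may replace $U$ by $U_1$ in Eq.~\eqref{eq:cut}. The family $U_1$ satisfies the hypotheses of Lemma~\ref{lem:sum} with $d=\Mabs$.

\emph{The bound with $d=\Mem$.} In $\sum_ix_ib_i^\dagger$, the coefficients of the inputs that enter before $z$ have squared norm $x^\dagger(TP_<T^\dagger+Y_{<z})x$. The same part of the operator is a combination of the modes absorbed before $z$ and the modes in the fibre at $z$. In that form its squared norm is $x^\dagger(\Pi_<+Y'_{<z})x$. Equating the two,
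\begin{equation*}
Y'_{<z}-Y_{<z}-\alpha Y=T(P_<+\alpha)T^\dagger-(\Pi_<+\alpha).
\end{equation*}
So $n_z(\alpha)$ is the number of singular values above one of
\begin{align*}
T_\alpha&:=(\Pi_<+\alpha)^{-1/2}\,T\,(P_<+\alpha)^{1/2}\\
&\phantom{:}=(\Pi_>+\alpha)^{1/2}\,T\,(P_>+\alpha)^{-1/2}.
\end{align*}
The two forms agree because $(P_<+\alpha)(P_>+\alpha)=\alpha(1+\alpha)\Id$, and likewise for $\Pi$.

Now emit one photon with amplitude vector $v\in\mathbb C^{\Mem}$. Let $v^\dagger\hat Y_{>z}v$ be the probability that it is lost or discarded after $z$. The total probability of this is $v^\dagger\hat Yv$, with $\hat Y=\Id-T^\dagger T$. The probability that the photon passes $z$ is $-v^\dagger\hat Y'_{>z}v$, a form of rank at most $N$. Conservation of probability beyond $z$ gives
\begin{equation*}
-\hat Y'_{>z}+P_>=T^\dagger\Pi_>T+\hat Y_{>z}.
\end{equation*}
Therefore
\begin{equation*}
-\hat Y'_{>z}-\hat Y_{>z}-\alpha\hat Y=T^\dagger(\Pi_>+\alpha)T-(P_>+\alpha).
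\end{equation*}
By the second form of $T_\alpha$, this matrix has exactly $n_z(\alpha)$ positive eigenvalues. On the support of $\hat Y$ define $U_2=\hat Y^{-1/2}\hat Y_{>z}\hat Y^{-1/2}$. By Eq.~\eqref{eq:layer}, the right side of Eq.~\eqref{eq:cut} is at most $\Tr\ln_+(-U_2'-U_2)$. As a function of $L-z$, the family $U_2$ satisfies the hypotheses of Lemma~\ref{lem:sum} with $d=\Mem$. This proves Eq.~\eqref{eq:fixed} with $d=\min\{\Mabs,\Mem\}$. \qed

\end{document}
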